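\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde O}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\sco}{sc}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\im}{Im}

\title{Regularized Spectral Clustering\\ with More Than $\sqrt N$ Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Qin and Rohe \cite{QR} proved that spectral clustering recovers $K=o(\sqrt{N/\ln N})$ equal blocks in a network of $N$ nodes with fixed edge probabilities $p>r$. This paper studies the same algorithm, with k-means solved exactly, when $K$ lies between $\sqrt N\,\mathrm{polylog}\,N$ and $N/\mathrm{polylog}\,N$. In this range the sample eigenvectors are asymptotically orthogonal to the population eigenvectors, and the outcome is decided by $\chi^2=(p-r)^2/(r(1-r))$. For every value of the regularizer, the algorithm is consistent if $\chi^2\ge(1+\epsilon)\ln K$ and inconsistent if $\chi^2\le(8/9-\epsilon)\ln K$. When $K=N^{1-o(1)}$, the mis-clustering rate jumps from one to zero exactly at $\chi^2=\ln K$. So the exponent $1/2$ is optimal for fixed $p$ and $r$. However, if $r$ is smaller by one logarithmic factor, the unmodified algorithm recovers $N/\mathrm{polylog}\,N$ blocks, polynomially far below the Kesten--Stigum threshold.
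\end{abstract}
\maketitle

\section{Introduction}

Large networks often consist of many small communities, so it matters how many communities a clustering method can find. Rohe, Chatterjee and Yu \cite{RCY} studied this question for spectral clustering. For fixed edge probabilities, Qin and Rohe \cite[Remark 3]{QR} raised the admissible number of blocks to $K=o(\sqrt{N/\ln N})$, close to the guarantee of Choi, Wolfe and Airoldi \cite{CWA} for maximum likelihood. Lei and Rinaldo \cite{LR} reached $K=o(\sqrt N)$ with the adjacency matrix, and Zhang \cite{Zh} found the exact error exponent when the signal is strong. These analyses compare the sample eigenvectors with the population eigenvectors. The comparison breaks down at the Kesten--Stigum threshold, where $K$ is of order $\sqrt N$.

Other estimators go further. Maximum likelihood handles $K$ of order $N/\ln N$ (Chen and Xu \cite{CX}). In sparser graphs with $K\gg\sqrt N$, counts of walks or motifs cross the Kesten--Stigum threshold in polynomial time (Chin, Mossel, Sohn and Wein \cite{CMSW}; Carpentier, Giraud and Verzelen \cite{CGV}). Those two papers also give lower bounds for low-degree polynomials. Such bounds do not cover the algorithm of \cite{QR}, which ends with a global optimization. To our knowledge, neither its success nor its failure has been proved for $K\gg\sqrt N$. This paper makes two contributions.
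\begin{enumerate}
\item[(a)] We give a lower bound on the error of the partition that the algorithm returns. For fixed edge probabilities and $\sqrt N\,\mathrm{polylog}\,N\le K\le N/\mathrm{polylog}\,N$, at least a fraction $8/9-o(1)$ of the nodes is mis-clustered, whatever the regularizer. Thus the range in \cite{QR} can be extended by at most a polylogarithmic factor.
\item[(b)] We show that one more logarithm of contrast between the edge probabilities makes the algorithm consistent in that whole range, although its eigenvectors remain asymptotically orthogonal to the population ones. The threshold is located within a factor $9/8$ throughout, and exactly when $K=N^{1-o(1)}$.
\end{enumerate}
The closest precedent for the mechanism in (b) is due to Bloemendal, Knowles, Yau and Yin \cite{BKYY}. They showed that non-outlier eigenvectors of a sample covariance matrix are biased towards a subcritical spike. Here there are $K$ spikes, the bias tends to zero, and it must be compared with the noise in all candidate clusters at once.

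\textbf{Preliminaries:} A graph on $N$ nodes has adjacency matrix $A$ and diagonal degree matrix $D$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. For a matrix $M$, $M_{SS'}$ is a submatrix and $\off(M)$ is $M$ with its diagonal set to zero. The minor $M^{(U)}$ omits the rows and columns in $U$; functions of a minor are padded with zeros when needed. The letter $C$ denotes absolute constants. ``With high probability'' means with probability $1-o(1)$ as $N\to\infty$.

\section{The Algorithm: Regularized Spectral Clustering (RSC)}

The algorithm of \cite{QR} takes $A$, $K$ and a regularizer $\tau\ge0$.
\begin{enumerate}
\item Compute $L_\tau=(D+\tau I)^{-1/2}A(D+\tau I)^{-1/2}$.
\item Let $X\in\R^{N\times K}$ hold orthonormal eigenvectors for its $K$ largest eigenvalues.
\item Scale the rows of $X$ to unit length, giving $X^*$.
\item Return a partition $V_1,\dots,V_K$ into nonempty sets that minimizes the k-means cost of the rows of $X^*$.
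\end{enumerate}
As in \cite[Theorem 4.4]{QR}, the minimum in step (4) is global. Put $\Gamma=X^*X^{*T}$. Our results also hold when step (3) is skipped, and in that case we put $\Gamma=(N/K)XX^T$. Up to scale, the k-means cost is
\begin{equation}\label{cost}
\tr\Gamma-\sum_{a=1}^K\frac1{|V_a|}\sum_{i,j\in V_a}\Gamma_{ij}.
\end{equation}

\section{The Stochastic Blockmodel with Many Blocks}

\begin{definition}
In $SBM(p,r,s,K)$, with $0<r<p\le1$, the $N=Ks$ nodes form blocks $B_1,\dots,B_K$ of size $s$. Pairs of distinct nodes are joined independently, with probability $p$ inside a block and $r$ otherwise. The membership matrix is $Z\in\{0,1\}^{N\times K}$.
\end{definition}

All four parameters may depend on $N$. Define
\[
d=Nr(1-r),\quad \chi=\frac{p-r}{\sqrt{r(1-r)}},\quad \beta=\frac s{\sqrt N}=\sqrt{\frac sK},\quad \ell=\sqrt{\ln K},\quad \varphi=\frac{\ln N}{r(1-r)}.
\]
Throughout the paper we assume that, for a large absolute constant $C_0$,
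\begin{equation}\label{range}
\varphi^{C_0}\sqrt N\le K\le N/\varphi^{C_0}.
\end{equation}
Set $\delta=\varphi^{-C_0/20}$, so that $\beta\le\delta^{20}$ and $1/s\le\delta^{20}$. We write $a\lesssim b$ if $a\le\varphi^Cb$ with $C$ independent of $C_0$, and $\tO(b)$ for a term of norm $\lesssim b$. The constant $C_0$ is chosen last, so large that each bound of the form $a\lesssim\delta^{1/8}b$ below implies $a\le b/\varphi$.

\subsection{Population Analysis}

The row-normalized population eigenvectors are $\mathscr X^*=ZO$ for an orthogonal matrix $O$ \cite[Lemma 3.3]{QR}. The informative eigenvalues of $\E A$ are about $(p-r)s=\chi\beta\sqrt d$, and the noise has norm about $2\sqrt d$. The Kesten--Stigum threshold is $\chi\beta=1$, whereas \eqref{range} forces $\chi\beta\to0$. We therefore need a different object with which to compare $X^*$.

Let $W_{ij}=(A_{ij}-r)/\sqrt d$ for nodes in different blocks, and $W_{ij}=0$ otherwise. For a set $U$, let $M_U$ be the projection onto the top $K$ eigenvectors of $A^{(U)}$, with ties broken using $A^{(U)}$ only. Define
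\[
Y_i=Y_i^U=\sqrt s\,M_UW_{\cdot i},\qquad i\in U.
\]
Given $A^{(U)}$, these vectors are independent and centered. For $S\subseteq U$, let $Y_S$ have columns $Y_i$, $i\in S$.

Call a nonempty set \emph{small} if it has at most $\varphi^6s$ nodes. Let $k_0=\lfloor\delta K/s\rfloor$, and fix a partition of the nodes into \emph{pools}, each a union of between $k_0$ and $2k_0$ blocks. Call $(S,U)$ \emph{admissible} if $S$ is small and $U$ is either $S$ or a pool containing $S$.

\begin{lemma}\label{reg} (Near orthonormality) On an event $\mathcal R$ of probability at least $1-e^{-s}$, for all admissible $(S,U)$ and all blocks $B$,
\[
\|Y_S^TY_S-I\|\lesssim\beta,\qquad \|\Pi_BY_S\|\lesssim\beta,
\]
where $\Pi_B$ is the coordinate projection onto $B$.
\end{lemma}

\section{Regularized Spectral Clustering with Many Blocks}

The argument has three parts. Theorem \ref{gram} approximates all small principal submatrices of $\Gamma$. Theorems \ref{upper} and \ref{spur} use this to bound the k-means objective from both sides. Theorem \ref{main} then bounds the mis-clustering rate. Each high probability statement in this section holds \emph{simultaneously for all $\tau\ge0$}. The proofs are in the appendix.

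\begin{theorem}\label{gram} (Inner products of the embedded nodes) With high probability, $|\Gamma_{ii}-1|\le\beta$ for all $i$, and for all admissible $(S,U)$,
\[
\Big\|\off\Big(\Gamma_{SS}-\frac{2\chi}{\sqrt N}(ZZ^T)_{SS}-Y_S^TY_S\Big)\Big\|\le\beta,\qquad \|\Gamma_{SS}-I\|\lesssim\beta.
\]
\end{theorem}

{\bf Remark:} Two nodes of the same block gain $2\chi/\sqrt N$ in inner product. This is far smaller than the noise $\langle Y_i,Y_j\rangle$, which has size $K^{-1/2}$, but it accumulates over the pairs in a block. The rows of a block are nearly orthogonal to each other, which has the following consequence.

\begin{corollary}\label{orth} With high probability, $\|X^*-\mathscr X^*O\|_F^2=(2+o(1))N$ uniformly over orthogonal matrices $O$.
\end{corollary}

Indeed, the rows of $X^*$ in one block have a sum of length at most $\sqrt{2s}$. Hence $|\tr(O^TZ^TX^*)|\le K\sqrt{2s}=o(N)$. So no improvement of the eigenvector bound \cite[Theorem 4.2]{QR} can prove consistency in the range \eqref{range}.

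Define the \emph{score} of a nonempty set by
\[
\sco(S)=\frac1{2\beta|S|}\sum_{i\ne j\in S}\Gamma_{ij}.
\]
By \eqref{cost}, RSC maximizes the average score of its $K$ clusters, up to an additive $1$ if step (3) is skipped. The \emph{core} of $S$ is the union of those sets $S\cap B_b$ that have at least $s/\ln N$ nodes. Write $|S|=xs$, let the core have $x_1s$ nodes, and put $x_2=x-x_1$. Let $q=\sum(|S\cap B_b|/s)^2$, summed over the pieces of the core.

\begin{theorem}\label{upper} (Scores of all clusters) With high probability, every block has score $\chi+O(1)$, and uniformly in $S$,
\begin{align}
\sco(S)&\le\chi\frac qx+\ell\sqrt{x_2\Big(1-\frac{x_1^2}{x^2}\Big)}+o(\chi+\ell)\le\sqrt{\chi^2x_1+\ell^2x_2}+o(\chi+\ell)&&\text{if }x\le9,\label{sc1}\\
\sco(S)&\le(1+o(1))(\chi+3\ell)\,x/9&&\text{if }x>9.\label{sc2}
\end{align}
\end{theorem}

The next theorem shows that the noise creates partitions with a high score.

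\begin{theorem}\label{spur} (Spurious partitions) If $\varphi=N^{o(1)}$, then with high probability some partition into $K$ sets of size $s$ has average score at least
\[
\sqrt{\max\{\tfrac89\ln K,\ \ln(K/s)\}}-o(\ell).
\]
\end{theorem}

\begin{definition}
The mis-clustering rate is $\err=1-N^{-1}\max_\pi\sum_a|V_a\cap B_{\pi(a)}|$, where $\pi$ ranges over permutations.
\end{definition}

\begin{theorem}\label{main} ({\bf Main Theorem}) Let $A$ come from $SBM(p,r,s,K)$ satisfying \eqref{range}. Suppose that $\chi^2/\ln K\to\rho\in[0,\infty]$ and $\ln K/\ln N\to\alpha$. Put $\rho_*=\max\{8/9,\,2-1/\alpha\}$. With high probability, the following hold for all $\tau\ge0$.
\begin{enumerate}
\item If $\rho>1$, then $\err=o(1)$.
\item If $\rho<\rho_*$ and $r(1-r)=N^{-o(1)}$, then
\[
\err\ge\frac{\rho_*-\rho}{1-\rho}-o(1).
\]
\end{enumerate}
In particular, if $\alpha=1$ and $r(1-r)=N^{-o(1)}$, then $\err\to0$ in probability for $\rho>1$ and $\err\to1$ for $\rho<1$.
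\end{theorem}

{\bf Remark 1 (Fixed $p$ and $r$):} Here $\rho=0$. For $\sqrt N(\ln N)^C\le K\le N/(\ln N)^C$, RSC mis-clusters at least a fraction $8/9-o(1)$ of the nodes. Maximum likelihood recovers the blocks exactly in this range \cite{CX}. The proof of (2) allows several clusters to be matched to one block. So it also applies to \cite[Definition 4.3]{QR}, under which the correctly clustered nodes of a cluster all lie in one block.

{\bf Remark 2 (An example with almost $N$ blocks):} Take $p=1/2$ and $r=1/(5\ln N)$. Then $\chi^2\sim\frac54\ln N$, and RSC is consistent for all $K$ in the range of Remark 1, after increasing $C$. At the upper end, the Kesten--Stigum ratio $\chi\beta$ is $N^{-1/2+o(1)}$.

{\bf Remark 3 (Choice of $\tau$):} The theorem is uniform in $\tau$. Its lower bound therefore holds even for an oracle that chooses $\tau$ after seeing the graph and the true blocks.

{\bf Remark 4 (Exact k-means):} By Theorem \ref{upper}, every partition has cost $(1-o(1))N$. A constant factor approximation to k-means, as used in \cite{LR}, therefore guarantees nothing here. Part (1) describes the estimator analyzed in \cite{QR}; it does not provide a polynomial time algorithm.

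\section{Discussion}

Beyond $\sqrt N$ blocks, spectral clustering is decided by a competition inside the k-means objective. A true block scores $\chi$, and the best clusters assembled from noise score about $\sqrt{\ln K}$. Two gaps remain. For $\alpha<1$ we have not decided the interval $\rho_*\le\rho\le1$, although we expect the threshold to be $\rho=1$ there too. We also do not treat the polylogarithmic windows near $\sqrt N$ and $N$ that \eqref{range} excludes.

\appendix

\section{Proof for Section 3}

\subsection{Standard inequalities}
Let $\omega$ have independent centered entries bounded by $d^{-1/2}$, and let $h\ge1$. For a fixed matrix $Q$ and a fixed vector $v$, the Hanson--Wright inequality \cite{RV} and Hoeffding's inequality give, with probability at least $1-Ce^{-h}$,
\begin{equation}\label{HW}
|\omega^TQ\omega-\E\,\omega^TQ\omega|\le\frac Cd\big(\sqrt h\|Q\|_F+h\|Q\|\big),\qquad |v^T\omega|\le C\sqrt{h/d}\,\|v\|.
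\end{equation}
Unless stated otherwise, we apply \eqref{HW} conditionally with $h=\varphi^8s$. This pays for a union bound over $e^{O(\varphi^7s)}$ choices. Such a union bound covers pairs of small sets, $\frac14$-nets of the unit sphere of $\R^S$, and grids of polynomial size. In particular, let $S$ be small, let $J$ be disjoint from $S$, and let $\xi=W_{JS}$. If $Q$ and $Q'$ are independent of $\xi$ and $Q'$ has $|S|$ columns, then
\begin{equation}\label{HW2}
\|\xi^TQ\xi-\E_\xi\,\xi^TQ\xi\|\lesssim\frac{\sqrt s\|Q\|_F+s\|Q\|}N,\qquad \|\xi^TQ'\|\lesssim\sqrt{\frac sN}\,\|Q'\|.
\end{equation}
The matrix $\E_\xi\,\xi^TQ\xi$ is diagonal. Its $i$th entry is $N^{-1}\sum Q_{jj}$, summed over the $j\in J$ outside the block of $i$.

We use two more published results.
\begin{itemize}
\item Freedman \cite{Fre}: a martingale started at zero, with increments bounded by $b$ and total conditional variance at most $V$, exceeds $\sqrt{2Vh}+bh$ in absolute value with probability at most $2e^{-h}$.
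\item Vu \cite{Vu}: let a symmetric $N\times N$ matrix have i.i.d.\ centered entries on and above the diagonal, bounded by $1$ and with variance $\sigma^2\ge C(\ln N)^4/N$. With high probability its norm is at most $2\sigma\sqrt N+C\sigma^{1/2}N^{1/4}\ln N$.
\end{itemize}

\subsection{Proof of Lemma \ref{reg}}
Apply \eqref{HW2} with $Q=sM_U$. The mean is $I+O(s/K)$ and the deviation is $\lesssim s(\sqrt{sK}+s)/N\lesssim\beta$. With $Q=sM_U\Pi_BM_U$, both the mean and the deviation are $\lesssim s^2/N=\beta^2$. \qed

\section{Proof for Section 4}

\subsection{Proof of Theorem \ref{gram}}
We use the Schur complement method for local semicircle laws \cite{BGK}, and a contour representation of spectral projections (compare \cite{BL}). Removing a whole set of nodes at once makes the estimates uniform over exponentially many sets.

Put $H=A/\sqrt d$ and $\bar H=H-(r/\sqrt d)\one\one^T=W+H^{\rm in}$. The matrix $H^{\rm in}$ is block diagonal with entries bounded by $d^{-1/2}$. So $\bar H$ differs by $\tO(\beta)$ from a matrix with i.i.d.\ entries. By Vu's bound and Hoeffding's inequality, with high probability, for all $i$ and all small $S$,
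\begin{equation}\label{apriori}
\|\bar H\|\le2+\delta/2,\qquad |D_{ii}-Nr|\lesssim\sqrt N,\qquad \|\bar H_{SS}-\E\bar H_{SS}\|\lesssim\sqrt{s/N}.
\end{equation}
Also $\|\bar H_{SS}\|\lesssim\beta$ always. Let $\eta=\delta^{-1/4}N^{-1/2}$ and
\[
\Omega=\{z=x+iy:\ 2-\delta\le x\le2+3\delta,\ \eta\le y\le\delta\}.
\]
Note that $\eta\le1/s$, and that $s/(Ny)\le\delta^{1/4}\beta$ on $\Omega$. Let $G=(H-z)^{-1}$, $G^{(T)}=(H^{(T)}-z)^{-1}$ and $m=N^{-1}\tr G$. Resolvents are $\eta^{-2}$-Lipschitz on $\Omega$, so bounds from \eqref{HW2} extend from a fine grid to all of $\Omega$.

For $E\in[2-\delta,2+\delta]$ define, with the imaginary part taken entrywise,
\[
\cI[\Phi]=\frac1\pi\im\int_E^{2+3\delta}\Phi(x+i\eta)\,dx,\qquad f(\lambda)=\cI[(\lambda-z)^{-1}]\in[0,1].
\]
For analytic $\Phi$, the path can be moved to the other three sides of the rectangle that reaches height $\delta$. Hence, in the spectral or the trace norm,
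\begin{equation}\label{contour}
\|\Phi(z)\|\le\epsilon/y\ \text{ on }\Omega\quad\Longrightarrow\quad\|\cI[\Phi]\|\lesssim\epsilon.
\end{equation}

\emph{Step 1: the Schur complement.} We consider pairs $(T,S)$ of two types. In type 1, $T$ is small or empty and $S=B\setminus T$ for a block $B$. In type 2, $T$ is empty and $S$ is small. Let
\[
J=(T\cup S)^c,\qquad G'=G^{(T\cup S)},\qquad m'=N^{-1}\tr G',\qquad w=z+m'.
\]
Since $G-G'$ has rank at most $|T\cup S|$ and norm at most $2/y$, we have $|m-m'|\lesssim s/(Ny)$. Write $H_{JS}=\xi+b$ with $\xi=W_{JS}$ and $b=b_0+b_1$, where $b_0=H^{\rm in}_{JS}$ and $b_1=(r/\sqrt d)\one_J\one_S^T$. Then
\begin{equation}\label{schur}
(G^{(T)}_{SS})^{-1}=\Sigma-w-F,\qquad \Sigma=H_{SS}-b^TG'b,\qquad F=\xi^TG'\xi-m'I+\xi^TG'b+b^TG'\xi.
\end{equation}
The matrix $\xi$ is independent of $(H_{JJ},H_{SS},b)$.

Let $e=\one_J/\sqrt{|J|}$ and $\gamma=r|J|/\sqrt d$, which is $\sqrt N$ up to powers of $\varphi$. By \eqref{apriori}, $H_{JJ}$ has one eigenvalue $\gamma+O(1)$ and the others lie in $[-3,3]$. Since $\|(H_{JJ}-\gamma)e\|\le3$, the spectral measure of $e$ gives mass $\lesssim1/N$ to $[-3,3]$. Writing $|G'|=(G'^*G')^{1/2}$, we obtain
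\[
b_1^TG'b_1=\frac r{\sqrt d}\one\one^T+\tO\Big(\frac s{Ny}\Big),\qquad \tr b_1^T|G'|b_1\lesssim\beta,\qquad \tr b_1^Tf(H_{JJ})b_1\lesssim\frac sN.
\]
We need two similar bounds for $b_0$:
\[
\text{(i)}\ \ \tr b_0^T|G'|b_0\lesssim\beta^2/\delta\ \text{ on }\Omega,\qquad\qquad \text{(ii)}\ \ \tr b_0^Tf(H_{JJ})b_0\lesssim s/N.
\]
They are trivial for type 1, where $b_0=0$. For type 2 they will follow from the results for type 1.

Under (i) we have $\tr b^T|G'|b\lesssim\beta$, and so $\|G'b\|^2\lesssim\beta/y$. Bound $b_0^TG'b_1$ by Cauchy--Schwarz. Bound $F$ by \eqref{HW2}, using $\|G'\|_F^2=N\im m'/y$ and $\|\E_\xi F\|\le s/(Ny)$. This gives
\begin{equation}\label{SF}
\Sigma=\bar H_{SS}+\tO(\delta^{1/4}\beta),\qquad \|F\|^2\lesssim\frac{s(1+|m|)}{Ny}.
\end{equation}

\emph{Step 2: the resolvent is close to $-I$.} Take $T=\emptyset$ and $S=B$. Multiply the first identity in \eqref{schur} by $G_{BB}$, take traces, and sum over the blocks:
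\[
|1+zm+m^2|\lesssim\sqrt\beta\,(1+|m|)\max_B\|G_{BB}\|.
\]
At $y=\delta$ the right side is at most $2\sqrt\beta/\delta^2$. Wherever $|m+1|\le1/4$, \eqref{schur} gives $\|G_{BB}\|\le3$, and the right side is $O(\sqrt\beta)$. In both cases $(m+1)^2=(2-z)m+O(\delta)$, so $|m+1|\le C\sqrt\delta$. By continuity in $y$, on all of $\Omega$,
\begin{equation}\label{law}
|m+1|\le C\sqrt\delta,\qquad |1+zm+m^2|\lesssim\sqrt\beta,\qquad \|G^{(T)}_{SS}+I\|\le C\sqrt\delta.
\end{equation}
The last bound follows from \eqref{schur} and \eqref{SF} for every pair that satisfies (i).

Next we use the elementary inequality
\[
\frac1{|\lambda-z|}\le\frac C{|\lambda-x-i\delta|}+C\int_y^\delta\im\frac1{\lambda-x-it}\,\frac{dt}t.
\]
Let $\mu$ be a measure of mass at most one whose Stieltjes transform has imaginary part $O(\sqrt\delta)$ on $\Omega$. With Cauchy--Schwarz for the first term, the inequality gives $\int|\lambda-z|^{-1}d\mu\lesssim\delta^{-1/4}$. In particular,
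\begin{equation}\label{absG}
\tr|G'|\lesssim\delta^{-1/4}N.
\end{equation}
By \eqref{law} for the type 1 pair $(S,B\setminus S)$, it also gives $v^T|G^{(S)}|v\lesssim\delta^{-1/4}\|v\|^2$ for $v$ supported in $B\setminus S$. Each column of $b_0$ is supported in one block, and $\|b_0\|_F^2\lesssim\beta^2$. So (i), and with it \eqref{law}, holds for type 2.

\emph{Step 3: replacing $P=XX^T$ by $f(H)$.} Let $\Delta=(Nr+\tau)^{1/2}(D+\tau I)^{-1/2}$ and $\Xi=\Delta^{-2}-I$. By \eqref{apriori}, $\|\Xi\|\lesssim N^{-1/2}$ for all $\tau$; nothing else about $\tau$ will be used. The matrix $\widetilde H=\Delta H\Delta$ is a positive multiple of $L_\tau$. Its resolvent satisfies
\[
\Delta\widetilde G\Delta=(H-z-z\Xi)^{-1}=G+zG\Xi(I-zG\Xi)^{-1}G,\qquad \|zG\Xi\|\lesssim\delta^{1/4}.
\]
For small $S$ we have $\|G_{\cdot S}\|^2=\|\im G_{SS}\|/y\le C\sqrt\delta/y$. Hence $\|(\Delta\widetilde G\Delta-G)_{SS}\|\lesssim\sqrt{\delta/N}/y$. It follows that $\|\im\widetilde G_{SS}\|\le C\sqrt\delta$ and $\|f(\widetilde H)_{SS}\|\le C\delta^{3/2}$. By \eqref{contour},
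\[
\|(f(\widetilde H)-f(H))_{SS}\|\lesssim\sqrt{\delta/N}.
\]

The matrix $\widetilde H$ is $\Delta\bar H\Delta$ plus a positive rank one matrix. So all its eigenvalues but the first are at most $2+\delta$. Its first eigenvector is within $\tO(N^{-1/2})$ of $\pm\one/\sqrt N$, and so has squared mass $\lesssim s/N$ on $S$. For $\lambda\le2+\delta$,
\[
\psi(\lambda):=|1_{\{\lambda\ge E\}}-f(\lambda)|\le C\min\Big\{1,\frac\eta{|\lambda-E|},\frac{\eta\delta}{|\lambda-E|^2}\Big\}\le C\eta\int_\eta^\delta\im\frac1{\lambda-E-it}\,\frac{dt}t.
\]
Therefore $\|\psi(\widetilde H)_{SS}\|\lesssim\eta\sqrt\delta+s/N\lesssim\delta^{1/4}N^{-1/2}$, and the same holds for $H$. Summing over singletons shows that $\tr\psi(H)\le\sqrt N$ and that $\widetilde H$ has $\tr f(H)+O(\sqrt N)$ eigenvalues in $[E,\infty)$. All of this holds for every $E$.

By \eqref{law}, $(m+z/2)^2=z^2/4-1+\tO(\sqrt\beta)$. So $\im m\ge\sqrt\delta/3$ when $y=\eta$ and $x\le2-\delta/2$. For $E=2-\delta$ this gives $\tr f(H)\ge N\delta^{3/2}/C\gg K$. Hence the $K$th eigenvalue of $\widetilde H$ lies in $[2-\delta,2+\delta]$.

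From now on, $E$ is that eigenvalue rounded down to the grid $2-\delta+N^{-1}\mathbb Z$. Our union bounds cover the whole grid, so $E$ may depend on the data. Since $\psi\ge1/4$ on $[E,E+1/N]$, we have $0\preceq1_{[E,\infty)}(\widetilde H)-P\preceq4\psi(\widetilde H)$. Thus
\begin{equation}\label{Pf}
\|(P-f(H))_{SS}\|\lesssim\delta^{1/4}N^{-1/2},\qquad \tr f(H)=K+O(\sqrt N).
\end{equation}

The functions $\psi$ and $1_{[E,\infty)}$ have variation $O(1)$. By interlacing, $\tr\psi(H^{(U)})=O(\sqrt N+|U|)$, and $H^{(U)}$ has $K+O(\sqrt N+|U|)$ eigenvalues in $[E,\infty)$. So $\|f(H^{(U)})-M_U\|_1=O(\sqrt N+|U|)$. The rank bound and \eqref{contour} give $\|f(H^{(U)})-f(H)\|_1\lesssim|U|$ for any set $U$. Pools have at most $2\delta K$ nodes. Hence, for both types of pair and for all admissible $(S,U)$,
\begin{equation}\label{fM}
\tr f(H_{JJ})\le2K,\qquad \|f(H^{(S)})-M_U\|_F^2\le\|f(H^{(S)})-M_U\|_1\lesssim\delta K.
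\end{equation}

\emph{Step 4: expansion.} Let $M=f(H_{JJ})$ for type 1 and $M=M_U$ for type 2. Let $c=\cI[-1/(z+m)]$, so that $0\le c\le C/s$ by \eqref{Pf}. We claim that every pair satisfying (ii) has
\begin{equation}\label{exp}
f(H^{(T)})_{SS}=c(I+2\bar H_{SS})+(1-\E_\xi)\,\xi^TM\xi+\tO(\delta^{1/8}N^{-1/2}).
\end{equation}
For type 1, \eqref{exp} and \eqref{HW2} give $\|f(H^{(T)})_{SS}\|\lesssim1/s$. Applying this to the columns of $b_0$, as in Step 2, gives (ii) for type 2. So the claim proves \eqref{exp} for both types.

To prove the claim, put $R=(\Sigma-w)^{-1}=-I+O(\sqrt\delta)$. This matrix is symmetric, analytic in $z$, and independent of $\xi$. Put $F_0=F-\E_\xi F$. By \eqref{schur} and \eqref{SF}, $G^{(T)}_{SS}=R+RF_0R+\tO(s/(Ny))$. So \eqref{contour} gives
\[
f(H^{(T)})_{SS}=\cI[R]+\cI[RF_0R]+\tO(s/N),
\]
and $s/N=\beta N^{-1/2}$ is negligible.

For the first term we use
\[
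\im R=R^*\big(\im w+b^T(\im G')b\big)R,\qquad R^*R=|w|^{-2}\big(I+2\bar H_{SS}+\tO(\delta^{1/4}\beta)\big).
\]
Along the path of $\cI$, we have $\int\im w\,dx\le C/s$ by \eqref{fM}, and $\int\tr b^T(\im G')b\,dx\lesssim s/N$ by (ii). Also $|w|^{-2}\im w=\im(-1/w)$, and $\cI[-1/w]=c+\tO(s/N)$ by \eqref{contour}. Since $\beta/s=N^{-1/2}$,
\begin{equation}\label{zeroth}
\cI[R]=c(I+2\bar H_{SS})+\tO(\delta^{1/4}N^{-1/2}),\qquad \int\|\im R\|\,dx\lesssim\frac1s.
\end{equation}

For the second term, fix a unit vector $u\in\R^S$. Let $(\lambda,v_\lambda)$ run over the eigenpairs of $H_{JJ}$, and put $Q_\lambda=\cI[Ruu^TR/(\lambda-z)]$. Then
\begin{equation}\label{first}
u^T\cI[RF_0R]u=(1-\E_\xi)\sum_\lambda v_\lambda^T\xi Q_\lambda\xi^Tv_\lambda+2\sum_\lambda v_\lambda^T\xi Q_\lambda b^Tv_\lambda.
\end{equation}
Separating the real and imaginary parts of $Ruu^TR$ gives
\[
\|Q_\lambda-f(\lambda)uu^T\|_F\le C\sqrt\delta f(\lambda)+Cg(\lambda),\qquad g(\lambda):=\int\frac{\|\im R\|}{|\lambda-z|}\,dx\lesssim\sqrt\delta.
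\]
By \eqref{absG} and \eqref{zeroth}, $\sum_\lambda g(\lambda)\lesssim\delta^{-1/4}K$, and so $\sum_\lambda g(\lambda)^2\lesssim\delta^{1/4}K$. With \eqref{fM}, this shows that
\[
\sum_\lambda v_\lambda v_\lambda^T\otimes Q_\lambda-M\otimes uu^T
\]
has Frobenius norm $\lesssim\delta^{1/8}\sqrt K$ and spectral norm $\lesssim1$. By \eqref{HW}, the first term of \eqref{first} equals $(1-\E_\xi)u^T\xi^TM\xi u+\tO(\delta^{1/8}N^{-1/2})$.

The second term of \eqref{first} is linear in $\xi$. Its coefficients have squared norm
\[
4\sum_\lambda\|Q_\lambda b^Tv_\lambda\|^2\lesssim\sum_\lambda(f(\lambda)+g(\lambda))\|b^Tv_\lambda\|^2\lesssim\frac sN+\frac\beta s\lesssim\frac\beta s.
\]
By \eqref{HW}, this term is $\tO(\sqrt{\beta/N})$. Letting $u$ range over a net proves \eqref{exp}.

\emph{Step 5: conclusion.} Take $S=U=\{i\}$. By \eqref{HW} with $h=2\ln N$, the centered term in \eqref{exp} is $\tO(\sqrt K/N)=\tO((sN)^{-1/2})$. By \eqref{Pf}, $P_{ii}=c+\tO(\delta^{1/8}N^{-1/2})$ for all $i$. Since $\tr P=K$, both $sc$ and $sP_{ii}$ equal $1+\tO(\delta^{1/8}\beta)$.

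Now multiply \eqref{Pf} and \eqref{exp} by $s$ and apply $\off$, which at most doubles the norm. We have $s\xi^TM_U\xi=Y_S^TY_S$, and its mean is diagonal. Also $\off(\E\bar H)=\chi N^{-1/2}\off(ZZ^T)$. With \eqref{apriori},
\[
\off\big(sP_{SS}-2\chi N^{-1/2}(ZZ^T)_{SS}-Y_S^TY_S\big)=\tO(\delta^{1/8}\beta).
\]
Lemma \ref{reg} and $\chi\lesssim1$ give $\|sP_{SS}-I\|\lesssim\beta$. Row normalization multiplies $sP$ on both sides by the diagonal matrix with entries $(sP_{ii})^{-1/2}$. This changes $sP_{SS}$ by $\tO(\delta^{1/8}\beta)$. \qed

\subsection{Proof of Theorem \ref{upper}}
Write $\nu^U(S)=\sum_{i\ne j\in S}\langle Y_i^U,Y_j^U\rangle$.

\begin{lemma}\label{tail}
Let $(S,U)$ be admissible, $S_1\subseteq S$, and $0<h\le2|S|\ln N$. With probability at least $1-2e^{-h}$, either $\mathcal R$ fails or
\[
\frac{|\nu^U(S)-\nu^U(S_1)|}{2\beta|S|}\le\sqrt{\Big(1-\frac{|S_1|^2}{|S|^2}\Big)\frac hs}+1.
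\]
\end{lemma}

\begin{proof}
Number the nodes of $S$ with $S_1$ first, and let $v_i=\sum_{j<i}Y_j$. Then
\[
\nu^U(S)-\nu^U(S_1)=2\sqrt s\sum_{i>|S_1|}\sum_{l\notin U}W_{li}v_i(l).
\]
Given $A^{(U)}$, this is a martingale in the entries $W_{li}$, revealed column by column. Stop it as soon as the completed columns violate the bounds of Lemma \ref{reg}. Until then, $\|v_i\|^2\le(1+\tO(\beta))(i-1)$ and $\|v_i\|_\infty\lesssim\beta\sqrt s$. So the increments are $\lesssim\beta^2$, and the total conditional variance is at most $2(1+\tO(\beta))(|S|^2-|S_1|^2)/K$. Freedman's inequality bounds the martingale by $2\sqrt{(|S|^2-|S_1|^2)h/K}+\tO(\beta^2|S|)$.
\end{proof}

Let $|S|\le9s$. The pieces outside the core contribute at most $x/\ln N$ to $\sum_b(|S\cap B_b|/s)^2$. So Theorem \ref{gram} gives
\[
\sco(S)\le\chi\frac qx+\frac\chi{\ln N}+\frac{\nu^S(S)}{2\beta|S|}+\frac12.
\]
For a block it gives $\sco(B)=\chi+\nu^B(B)/(2\beta s)+O(1)$. Lemma \ref{tail} with $h=2\ln N$ then proves the claim about blocks.

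A core meets at most $9\ln N$ blocks and has at most $9s$ nodes. So there are at most $(K+1)^{9\ln N}(e\ln N)^{9s}=e^{O(s\ln\ln N)}$ possible cores. A core can be extended by $j$ nodes in at most $\binom Nj\le K^je^s$ ways. Let $h_1=Cs\ln\ln N$ with $C$ large, and apply Lemma \ref{tail} in two ways:
\begin{itemize}
\item to each nonempty core and its empty subset, with $U$ equal to that core and $h=h_1$;
\item to each $S$ and its core $S_1$, with $U=S$ and $h=x_2s\ln K+h_1$.
\end{itemize}
If $h$ exceeds the limit in the lemma, use that limit instead. The failure probabilities sum to $o(1)$, by the count above and because $\sum_SN^{-2|S|}=o(1)$.

Theorem \ref{gram}, applied to $(S,S)$ and to $(S_1,S_1)$, shows that $|\nu^S(S_1)-\nu^{S_1}(S_1)|\le2\beta|S_1|$. Therefore
\[
\frac{\nu^S(S)}{2\beta|S|}\le\ell\sqrt{x_2(1-x_1^2/x^2)}+O(\sqrt{\ln\ln N}).
\]
This proves the first inequality in \eqref{sc1}. The second follows by Cauchy--Schwarz, since $q\le\min(x_1,x_1^2)\le x_1^{3/2}$.

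Finally, if $|S|>9s$, then $\sco(S)$ is $(|S|-1)/(9s-1)$ times the mean score of its subsets of size $9s$. By \eqref{sc1}, those scores are at most $(1+o(1))(\chi+3\ell)$. This proves \eqref{sc2}. \qed

\subsection{Proof of Theorem \ref{spur}: the bound $\ln(K/s)$}
We optimize inside each pool. For an array $(g_{ij})_{j<i\le n}$ with $n=ks$, let
\[
\mathcal M(g)=\max_\sigma\sum_{j<i,\ \sigma_i=\sigma_j}g_{ij},
\]
where $\sigma$ ranges over labelings with $k$ classes of size $s$. The next lemma combines a second moment bound with concentration, an idea due to Frieze \cite{Fri}.

\begin{lemma}\label{gauss}
If the $g_{ij}$ are independent standard Gaussians, $k\to\infty$ and $s/\ln k\to\infty$, then $\E\mathcal M(g)\ge(1-o(1))n\sqrt{s\ln k}$.
\end{lemma}

\begin{proof}
For a class $S$, let $g_S=\binom s2^{-1/2}\sum_{j<i\in S}g_{ij}$. Let $\mathcal N$ count the labelings in which every class has $g_S\ge\sqrt{2s\ln k}$. There are $k^ne^{-O(n)}$ labelings, so $\E\mathcal N\ge e^{-O(n)}$.

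Fix $\epsilon>0$ and two labelings $\sigma,\sigma'$. A \emph{cell} is the intersection of a class of $\sigma$ with a class of $\sigma'$. It is \emph{heavy} if it has at least $\epsilon^2s$ nodes. Suppose that $t$ nodes lie in heavy cells. For each of the $2k$ classes $S$, let $w_S$ be the fraction of $S$ in heavy cells, and let $q_S=\sum(|\text{cell}|/s)^2$ over its cells. Then $\sqrt{q_S}\le w_S+\epsilon$ and $\sum_Sw_S=2t/s$.

The covariance matrix of the $2k$ variables $g_S$ is dominated by $\mathrm{diag}(1+q_S)$. Apply the Gaussian tail bound to $\sum_Sg_S/(1+q_S)$, and use $1/(1+q)\ge1-\sqrt q/2$. Both labelings are counted with probability at most
\[
k^{-s\sum_S1/(1+q_S)}\le k^{-2n+t+\epsilon n}.
\]
Given $\sigma$ and $t$, we count the labelings $\sigma'$. There are at most $(k+1)^{k/\epsilon^2}$ choices for the label pairs of the heavy cells, and at most $2^n$ for the set of nodes in them. Each such node then has at most $\epsilon^{-2}$ possible labels, and every other node has at most $k$. The total is at most $k^{n-t}e^{O_\epsilon(n)}$.

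So $\E\mathcal N^2\le k^{\epsilon n}e^{O_\epsilon(n)}$, and $\PP(\mathcal N>0)\ge k^{-2\epsilon n}$ for large $k$. On that event $\mathcal M\ge n\sqrt{(s-1)\ln k}$. Gaussian concentration gives $\PP(\mathcal M\ge\E\mathcal M+u)\le e^{-u^2/(ns)}$. Hence $\E\mathcal M\ge n\sqrt{(s-1)\ln k}-n\sqrt{2\epsilon s\ln k}$.
\end{proof}

Now let $U=\{1,\dots,n\}$ be a pool with $k$ blocks, and let $g_{ij}=\sqrt K\langle Y_i,Y_j\rangle$. We compare this array with the Gaussian one by interpolation, as in \cite{Ch}. Replace the maximum in $\mathcal M$ by $t^{-1}\ln\sum_\sigma e^{t(\cdot)}$ with $t=\ln N/\sqrt s$. This changes it by at most $n\sqrt s$. Then replace the rows $(g_{ij})_{j<i}$ by independent Gaussians $(g'_{ij})_{j<i}$, in the order $i=n,\dots,2$.

At step $i$, condition on $A^{(U)}$, on $Y_j$ for $j<i$, and on the Gaussian rows already inserted. Let $R_\sigma=\{j<i:\sigma_j=\sigma_i\}$ and $a_\sigma=\sum_{j\in R_\sigma}Y_j$. Row $i$ contributes $\sum_{l\notin U}a_\sigma(l)\omega_l$, where the $\omega_l=\sqrt NW_{li}$ are independent, standardized and bounded by $\sqrt\varphi$. By Lemma \ref{reg},
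\[
\langle a_\sigma,a_{\sigma'}\rangle=|R_\sigma\cap R_{\sigma'}|+\tO(s\beta),\qquad \|a_\sigma\|_\infty\lesssim\beta\sqrt s.
\]
The exceptional event has probability at most $e^{-s}$. It is negligible because all second moments are polynomial in $N$.

Give row $i$ the contribution $\sqrt\theta\langle a_\sigma,\omega\rangle+\sqrt{1-\theta}\sum_{j\in R_\sigma}g'_{ij}$, and differentiate the expected soft maximum in $\theta$. Use Gaussian integration by parts for $g'$. For $\omega_l$ use $\E\,\omega_l\phi(\omega_l)=\E\phi'(\omega_l)+O(\sqrt\varphi\sup|\phi''|)$, with the supremum over $[-\sqrt\varphi,\sqrt\varphi]$. Varying one $\omega_l$ in this interval changes the Gibbs weights by a bounded factor, because $t\sqrt\varphi\|a_\sigma\|_\infty\le1$. With variances taken under the Gibbs weights, the derivative is therefore
\[
\frac t2\,\E\Big[\sum_l\mathrm{Var}\,a_\sigma(l)-\sum_j\mathrm{Var}\,1_{\{j\in R_\sigma\}}\Big]+\tO\Big(t^2\max_\sigma\sum_l|a_\sigma(l)|^3\Big)=\tO(ts\beta+t^2s^{3/2}\beta)=o(\sqrt s).
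\]
Summing over $i$ and using Lemma \ref{gauss} gives $\E\mathcal M(g)\ge(1-o(1))n\sqrt{s\ln k}$.

Conversely, apply Lemma \ref{tail} with $h=s\ln k+2s$ to the at most $(ek)^s$ subsets of $U$ of size $s$. It shows that $\mathcal M(g)\le(1+o(1))n\sqrt{s\ln k}$ outside an event of probability $3e^{-s}$. Markov's inequality, applied to the shortfall from this upper bound, shows that the sum of $\mathcal M(g)$ over all pools is at least $(1-o(1))N\sqrt{s\ln k_0}$ with high probability.

Combine the maximizing labelings of all pools. The term $ZZ^T$ in Theorem \ref{gram} is entrywise nonnegative, so this partition has average score at least $(1-o(1))\sqrt{\ln k_0}$. Finally, $\ln k_0=\ln(K/s)-o(\ln N)$. \qed

\subsection{Proof of Theorem \ref{spur}: the bound $\frac89\ln K$}
We build the clusters greedily. The ratio $\sqrt{8/9}$ is the one that Gamarnik and Li \cite{GL} obtained for greedy search in a matrix of independent Gaussians. Our entries are dependent, so we first establish a pseudorandom property and then argue deterministically.

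Let $g=\sqrt K\off(\Gamma-2\chi N^{-1/2}ZZ^T)$. A set of size $s$ has $\sco(S)\ge s^{-3/2}\sum_{j<i\in S}g_{ij}$. Let $n=\lceil\varphi^5s\rceil$, and let $\kappa(g)$ be any of the three functions
\[
g\sqrt s,\qquad g^2-1,\qquad g^2\min(1,|g|/\sqrt s).
\]
We claim that with high probability
\begin{equation}\label{pseudo}
\Big|\sum_{i\in S,\,j\in S'}\kappa(g_{ij})\Big|\le C\varphi^{-2}n^2\qquad\text{whenever }|S|,|S'|\le n.
\end{equation}
It suffices to treat disjoint sets. In general the off-diagonal sum is four times the mean of the sum over $(S\cap T)\times(S'\setminus T)$ for a uniformly random set $T$, and the diagonal contributes at most $n$.

Take $U=S\cup S'$ and $\hat g=\sqrt KY_S^TY_{S'}=\sqrt N\,Y_S^TW_{\cdot S'}$. By Theorem \ref{gram}, $g_{SS'}-\hat g$ has spectral norm at most $\sqrt s$, and hence Frobenius norm at most $\sqrt{ns}$. Condition on $A^{(U)}$ and on $Y_S$ obeying Lemma \ref{reg}. Then $\|Y_S\|\le2$ and $\E\hat g_{ij}^2=1+\tO(\beta)$. Apply \eqref{HW} with $h=9n\ln N$. For all $S,S'$ it gives
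\[
\Big|\sum\hat g_{ij}\Big|\le C\sqrt\varphi\,n^{3/2},\qquad \Big|\sum(\hat g_{ij}^2-1)\Big|\lesssim n^{3/2}+\beta n^2.
\]
These bounds prove \eqref{pseudo} for the first two functions. With a net, the same $h$ also shows that any $n$ entries of $\hat g$ have Euclidean norm at most $C\sqrt{n\varphi}$. Hence $g_{SS'}=g^0+g^1$ with $|g^0_{ij}|\le C\sqrt\varphi$ and $\|g^1\|_F^2\le Cns$. The third sum is thus at most $C\varphi^{3/2}n^2/\sqrt s+Cns$. This proves \eqref{pseudo}.

Suppose that $|\omega_i|\le2$, $\sum_i|\omega_i|\le\Phi$ and $\Phi\ge2n$. The positive and negative parts of $n\omega/\Phi$ are convex combinations of indicators of sets of size at most $n$. So for $|S'|=n$,
\begin{equation}\label{weighted}
\Big|\frac1n\sum_{j\in S'}\sum_i\omega_i\kappa(g_{ij})\Big|\le C\varphi^{-2}\Phi.
\end{equation}

Fix a small $\epsilon>0$ with $1/\epsilon$ an integer. Let $\Psi(u,v)=N^{-2}+\PP(u+\sqrt v\,\zeta\ge0)$, where $\zeta$ is a standard Gaussian. Then $\partial_v\Psi=\frac12\partial_u^2\Psi$. For $\epsilon s/2\le v\le2s$ and $k\le4$, Mills' ratio gives $|\partial_u^k\Psi|\le\lambda^k\Psi$ with $\lambda=C_\epsilon\sqrt{\ln N/s}$; the term $N^{-2}$ covers the far tail. Consequently, for $\epsilon s\le v\le 2s$ and all real $g$,
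\begin{equation}\label{taylor}
\Psi(u+g,v-1)\ge\Psi+g\,\partial_u\Psi+\tfrac12(g^2-1)\partial_u^2\Psi-C\Psi\big[\lambda^2g^2\min(1,\lambda|g|)+\lambda^3\big],
\end{equation}
with the right side evaluated at $(u,v)$. For $\lambda|g|\le1$ this is Taylor's theorem. Otherwise the right side is negative.

Let $T$ be any set of at least $\delta N$ nodes. We choose $s$ of them one at a time. After $t$ choices, let $u_i$ be the sum of $g_{ij}$ over the chosen $j$. For $b=1,\dots,1/\epsilon$, put
\[
v_b=(b+1)\epsilon s,\qquad a_b=\sqrt{2(1-\epsilon)v_b\ln K},\qquad \Phi_b=\sum_{i\in T}\Psi(u_i-a_b,\,v_b-t).
\]
Call $b$ \emph{active} while $t\le b\epsilon s$. Since $\varphi=N^{o(1)}$, initially $\Phi_b\ge\delta sK^\epsilon/(C\ell)\ge4sK^{\epsilon/2}$. We will ensure that each active $\Phi_b$ loses at most a fraction $1/s$ per step. Then it stays above $sK^{\epsilon/2}$, which is much larger than $n$.

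Call $j$ \emph{bad} for an active $b$ if choosing $j$ would cause a larger loss. Sum \eqref{taylor} over $i\in T$ and average over any $n$ nodes $j$. By \eqref{weighted}, the average loss is at most
\[
C\Phi_b\big[\varphi^{-2}(\lambda s^{-1/2}+\lambda^2+\lambda^3s^{1/2})+\lambda^3\big]=o(\Phi_b/s).
\]
So fewer than $n$ nodes are bad for $b$.

For the least active $b$ we have $v_b-t\le2\epsilon s$. The nodes with $u_i<a_b-2\sqrt{\epsilon s\ln N}$ then contribute at most $2$ to $\Phi_b$. So more than $n/\epsilon+s$ nodes of $T$ satisfy
\[
u_i\ge\sqrt{2(1-\epsilon)t\ln K}-2\sqrt{\epsilon s\ln N}.
\]
Choose one that is new and is not bad for any active index. Summing over $t<s$ shows that the resulting set has score at least $(\sqrt{8/9}-O(\sqrt\epsilon))\ell$.

Remove this set and repeat until fewer than $\delta N$ nodes remain. Split those arbitrarily into sets of size $s$. By Theorem \ref{gram}, these sets have $|\sco|\lesssim1$, so they change the average by $o(1)$. Since $\epsilon$ was arbitrary, the bound follows. \qed

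\subsection{Proof of Theorem \ref{main}}
A bar denotes an average over the $K$ clusters returned by RSC, so $\bar x_1+\bar x_2=1$. For a cluster $V$, let $t=\max_b|V\cap B_b|/s\le1$. For any $c>0$, \eqref{sc1} shows that a cluster with $x\le9$ satisfies
\begin{equation}\label{tangent}
\sco(V)\le\frac c2+\frac{\chi^2x_1+\ell^2x_2}{2c}+o(\chi+\ell)(1+x).
\end{equation}

\emph{Part (1).} Take $c=\chi>\ell$. For clusters with $x>9$, redefine $(x_1,x_2)=(8x/9,\,x/9)$. By \eqref{sc2}, they too satisfy \eqref{tangent}. The true partition has average score $\chi+O(1)$, so
\[
\chi-o(\chi)\le\overline{\sco}\le\chi-\frac{\chi^2-\ell^2}{2\chi}\,\bar x_2+o(\chi).
\]
Since $\rho>1$, this forces $\bar x_2\to0$. The clusters with $x>9$ therefore contain $o(N)$ nodes and contribute at most $o(\chi)$ to $\overline{\sco}$. For the others, use $q/x\le t$ in the first inequality of \eqref{sc1}:
\[
\chi-o(\chi)\le\chi\bar t+\ell\sqrt{\bar x_2}+o(\chi).
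\]
So $\bar t\to1$. Clusters with $t>1/2$ have distinct best blocks. Matching them to these blocks gives $1-\err\ge2\bar t-1\to1$.

\emph{Part (2).} Take $c=\sqrt{\rho_*}\,\ell$, so that $\chi<c\le\ell$. For clusters with $x>9$, redefine $(x_1,x_2)=(x/9,\,8x/9)$. Again \eqref{sc2} implies \eqref{tangent}. By Theorem \ref{spur}, $\overline{\sco}\ge c-o(\ell)$. Averaging \eqref{tangent} gives
\[
\rho_*\le\rho+(1-\rho)\bar x_2+o(1).
\]
Every cluster has $t\le x_1+1/\ln N$. Hence
\[
\err\ge1-\bar t\ge\bar x_2-o(1)\ge\frac{\rho_*-\rho}{1-\rho}-o(1).
\]
This completes the proof. \qed

\end{document}
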